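# Private Social Recommendations – A Tight Generic Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation computed from a social graph can reveal the links of that graph. Machanavajjhala, Korolova and Das Sarma quantified this risk for exchangeable utility functions that are concentrated on $n^{o(1)}$ of the $n$ nodes. They showed that on a graph of maximum degree $\alpha\log n$, an $\epsilon$-differentially private recommender with constant accuracy needs $\epsilon\ge(1/4-o(1))/\alpha$.

We raise the constant to $1/3$, and to $1$ when the average degree is negligible next to the maximum degree. Both results follow from an accuracy bound that uses the entire degree sequence. We then show that this bound is tight when accuracy is measured on a given graph under all relabelings of its nodes. For fixed $\epsilon$ and any degree sequence with degrees between $14$ and $n^{1/30}$, it is attained up to a constant factor on almost every graph, for every exchangeable utility function. On almost every regular graph of logarithmic degree, accuracy $1-o(1)$ is possible just above $\epsilon=1/(3\alpha)$, so the constant $1/3$ is optimal. The matching algorithm is tailored to the unlabeled graph and is not efficient.

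## 1. INTRODUCTION

Social networks suggest people and products to a user by analyzing the links around that user. Many of these links are confidential, and a good suggestion is evidence about them. A designer who promises to protect the links therefore needs to know how much accuracy the promise costs.

Machanavajjhala, Korolova and Das Sarma [12] gave an answer that does not depend on how recommendations are scored. They assume that utility ignores node names (*exchangeability*) and that some $\beta$ nodes hold a constant share of it (*concentration*). Their generic theorem [12, Theorem 1] says that a monotone, $\epsilon$-differentially private algorithm with constant accuracy on a graph of maximum degree $d_{\max}=\alpha\log n$ must have

$$\epsilon\ \ge\ \frac1\alpha\Big(\frac14-o(1)\Big).\tag{1}$$

Here $\beta=n^{o(1)}$; we discuss larger $\beta$ in Section 7. The constant comes from the $4d_{\max}$ edge changes that suffice to exchange two nodes.

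This leaves two questions. The first is whether $1/4$ is the right constant. Since $\epsilon d_{\max}$ appears in an exponent, a change in the constant changes the accuracy bound by a power of $n$. The second is what should replace the maximum degree, given that a single hub makes (1) nearly vacuous. We answer both.

**Our Contributions.** We work with undirected graphs, edge differential privacy and exchangeable utility functions. The accuracy of an algorithm on a graph is its worst accuracy over the relabelings of that graph that fix the user receiving the recommendation. In this setting:

- We show that, averaged over relabelings, a private algorithm recommends a node of degree $d_x$ with probability at most $e^{\epsilon d_x}/\sum_y e^{-2\epsilon d_y}$. Under concentration, constant accuracy therefore requires
$$\epsilon\ \ge\ \frac{\log(n/\beta)-O(1)}{d_{\max}+2\bar d},$$
where $\bar d$ is the average degree. This replaces $1/4$ in (1) by $1/3$ on every graph, and by $1$ when $\bar d=o(d_{\max})$. Monotonicity is not needed. (Section 4)
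- We give a version that is unaffected by hubs, unless the hubs are themselves good recommendations. (Section 5)
- For almost every graph with prescribed degrees in $[14,n^{1/30}]$, we construct a private algorithm, depending on the unlabeled graph, that meets our accuracy bound up to a factor depending only on $\epsilon$. (Sections 6 and 7)
- We deduce that $1/3$ is optimal. Let $d=\alpha\log n\to\infty$ with $d=n^{o(1)}$, and fix $\gamma>0$. On almost every $d$-regular graph, every exchangeable utility function admits accuracy $1-o(1)$ at $\epsilon=(1/3+\gamma)/\alpha$. (Section 7)
- For fixed $\alpha$, we show that the optimal constant under $(\epsilon,n^{-c})$-differential privacy is $\min(1,c)/3$. We also treat a stricter model, in which the algorithm reads only the utility vector and both concentration and accuracy are required on all graphs of degree at most $d_{\max}$. There the degree plays no role, and $\epsilon\ge\log(n/\beta)-O(1)$. (Appendix A)

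Section 2 reviews earlier work, and Section 3 fixes the model.

## 2. RELATED WORK

The model, the two axioms and the idea of exchanging two nodes are due to [12]. We know of no later improvement of (1), and of no matching algorithm. Subsequent papers design private algorithms for particular settings. De and Chakrabarti [5] study link prediction with protected connections, and Epasto et al. [7] study personalized PageRank.

Our lower bound is a packing argument, as in Hardt and Talwar [9]. It uses the weighted form of that argument found in Asi and Duchi [2, Proposition 2.1]. Comparison with a graph in which edges at a marked node are erased also appears in work on recovering planted structures [15]. What we add is the resulting bound for exchangeable utilities and the proof that it is tight.

Our algorithm scores a node by edit distance. So does the inverse sensitivity mechanism [2], an instance of the exponential mechanism [14], and so does the extension theorem of Borgs et al. [3]. These methods normalize their weights, which costs a factor of two in $\epsilon$ and is too much for our purpose. We instead bound the total weight on every input and absorb the error in a uniform component, similar to the linear smoothing of [12, Appendix F].

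The analysis uses the fact that random graphs are far from symmetric. Results of this kind were proved by Kim, Sudakov and Vu [10] and by Goldreich and Wigderson [8]. Brick, Gao and Southwell [4] study asymmetry for general degree sequences. We need a finer statement, about the distances from an arbitrary graph to all relabelings of a random one. Its proof borrows McKay's switching method [13] (see also [11, Lemma 2.3]) and a closure argument familiar from random graph coloring [1].

## 3. MODEL

This section defines recommendation algorithms, privacy and accuracy. Logarithms are natural, and asymptotic statements refer to $n\to\infty$.

### 3.1 Social Recommendation Algorithm

All graphs are simple and undirected, on a fixed set $V$ of $n$ nodes. We identify a graph with its edge set and write $\operatorname{dist}(G,H)=|G\,\triangle\,H|$. One node $r$ is the *target*. The other $m=n-1$ nodes are *candidates*, and sums over nodes range over candidates unless stated otherwise.

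A utility function assigns a number $u^H_v\ge0$ to each candidate $v$ in each graph $H$. An algorithm recommends $v$ on input $H$ with probability $p_v(H)$.

For the graph $G$ under discussion we write $u_v=u_v^G$, and we assume that $u_{\max}=\max_v u_v>0$. The degree of $v$ in $G$ is $d_v$, the maximum degree is $d_{\max}$, and the average degree of the candidates is $\bar d$.

### 3.2 Privacy Definition

Two graphs are *adjacent* if they are at distance one.

**DEFINITION 1 ([6]).** *An algorithm is $\epsilon$-differentially private if $p_v(H)\le e^\epsilon p_v(H')$ for all candidates $v$ and all adjacent graphs $H,H'$.*

Iterating gives $p_v(H)\le e^{\epsilon\operatorname{dist}(H,H')}p_v(H')$ for any two graphs.

### 3.3 Problem Statement

Let $\Pi$ be the group of permutations of $V$ that fix $r$. The graphs $\pi G$ with $\pi\in\Pi$ are the *copies* of $G$.

**DEFINITION 2 (ACCURACY).** *The accuracy of an algorithm on $G$ is the minimum, over all copies $H$ of $G$, of $\sum_v u^H_v\,p_v(H)\big/\max_v u_v^H$.*

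In [12] the minimum is over all utility vectors. An algorithm that is accurate in that sense is accurate in ours, so our lower bounds apply to it.

We write $\mathrm{OPT}(G,u,\epsilon)$ for the highest accuracy on $G$ of an $\epsilon$-differentially private algorithm. The problem is to determine this quantity.

## 4. GENERIC PRIVACY LOWER BOUNDS

We first recall the axioms and then state the general bound. Proofs are in Appendix B.

### 4.1 Properties of Utility Functions

**AXIOM 1 (EXCHANGEABILITY).** *For all graphs $H$, all $\pi\in\Pi$ and all candidates $v$, we have $u^{\pi H}_{\pi(v)}=u^H_v$.*

**AXIOM 2 (CONCENTRATION).** *Some set of $\beta$ candidates holds at least a fraction $c_0$ of the total utility in $G$, where $c_0>0$ is a constant.*

We assume exchangeability throughout. We assume concentration only in statements that mention $\beta$, and use it only through the inequality

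$$\sum_v u_v\le \beta u_{\max}/c_0.\tag{2}$$

### 4.2 General Lower Bound

Suppose that $x$ is the best recommendation in $G$. For each candidate $y$, exchanging $x$ and $y$ produces a copy in which $y$ is best. The proof of (1) compares each of these copies with $G$, at a cost of $2d_x+2d_y$ edge changes.

Each of the exchanges removes the old edges of $x$. We make these removals once, and compare the copies with the resulting graph, in which $x$ is isolated. The remaining cost is $d_x+2d_y$. The algorithm need not be accurate on this intermediate graph; we use only that its probabilities there sum to one.

To state the outcome, define

$$\bar p_v(H)=\frac1{|\Pi|}\sum_{\pi\in\Pi}p_{\pi(v)}(\pi H),\qquad Z=\max\Big\{1,\ \sum_y e^{-2\epsilon d_y}\Big\}.$$

If the algorithm ignores node names, then $\bar p=p$.

**LEMMA 1.** *For every $\epsilon$-differentially private algorithm, every graph $G$ and every candidate $x$,*
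$$\bar p_x(G)\le e^{\epsilon d_x}/Z.$$

The best way to respect these caps is to fill them in order of decreasing utility. For $0<\lambda\le1$, call a vector $q$ *$\lambda$-feasible* if $\sum_xq_x\le1$ and $0\le q_x\le\lambda e^{\epsilon d_x}/Z$ for all $x$. Put

$$K(\lambda)=\max\Big\{\sum_x \frac{u_x}{u_{\max}}\,q_x\ :\ q\text{ is $\lambda$-feasible}\Big\}.$$

Scaling $q$ shows that $K(\lambda)\ge\lambda K(1)$.

**COROLLARY 1.** $\mathrm{OPT}(G,u,\epsilon)\le K(1)$.

Concentration turns this into a lower bound on $\epsilon$.

**THEOREM 1.** *Let $u$ be exchangeable, and concentrated on $G$ with parameter $\beta$. Then*
$$\mathrm{OPT}(G,u,\epsilon)\le\frac{\beta}{c_0m}\,e^{\epsilon(d_{\max}+2\bar d)}.$$
*Hence constant accuracy requires $\epsilon(d_{\max}+2\bar d)\ge\log(n/\beta)-O(1)$. If $d_{\max}=\alpha\log n$ and $\beta=n^{o(1)}$, it requires*
$$\epsilon\ \ge\ \frac1\alpha\Big(\frac13-o(1)\Big).\tag{3}$$
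*If in addition $\bar d=o(d_{\max})$, it requires $\epsilon\ge(1-o(1))/\alpha$.*

For example, take $n=4\cdot10^8$, maximum degree $50$, a single useful candidate and $\epsilon=0.1$. With $4d_{\max}=200$ edge changes, [12, Corollary 1] bounds the accuracy by about $2e^{20}/(n+2e^{20})\approx0.71$. Theorem 1 bounds it by $e^{15}/m<0.009$.

## 5. LOWER BOUNDS FOR SPECIFIC GRAPHS

We now apply Lemma 1 to very uneven degree sequences and to constant ones.

### 5.1 Privacy Bound for Graphs with Hubs

The cap on $x$ involves its own degree and a sum in which nodes of low degree carry the most weight. A hub of low utility therefore does not weaken the bound.

**THEOREM 2.** *Under the assumptions of Theorem 1, suppose that an $\epsilon$-differentially private algorithm has accuracy $a>0$ on $G$. Let $d^*$ be the largest degree of a candidate with utility above $au_{\max}/2$. If $k\ge1$ candidates have degree at most $\ell$, then*
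$$\epsilon\,(d^*+2\ell)\ \ge\ \log\frac{a\,c_0\,k}{2\beta}.$$

Consider a network with $d_{\max}=\sqrt n$ and $\beta=n^{o(1)}$. Suppose that half of the nodes have bounded degree and that all candidates of positive utility have degree at most $\log n$. The bound (1) tends to zero, while Theorem 2 shows that constant accuracy needs $\epsilon\ge1-o(1)$.

### 5.2 Privacy Bound for Regular Graphs

In a $d$-regular graph every cap is at most $e^{3\epsilon d}/m$. Suppose that $k=\lfloor me^{-3\epsilon d}\rfloor\ge1$. Then every cap is at most $1/k$, so no private algorithm is more accurate than a uniform choice among the $k$ best candidates.

## 6. A PRIVACY-PRESERVING ALGORITHM

The cost $d_x+2d_y$ can be an overestimate, for instance when $x$ and $y$ have the same neighbors. We show that on most graphs there is essentially no cheaper route, through any intermediate graph. The following conditions suffice. Proofs are in Appendices C and D.

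**DEFINITION 3.** *A graph $G$ is* tame *if all its degrees are at least $14$, $18d_{\max}+1\le\sqrt n$, and:*

- (T1) *any two distinct nodes have at most two common neighbors;*
- (T2) *every set $S$ of at most $\sqrt n$ nodes spans at most $2|S|$ edges;*
- (T3) *every $\pi\in\Pi$ with $\operatorname{dist}(G,\pi G)\le6d_{\max}$ moves at most $\sqrt n$ nodes.*

**LEMMA 2.** *Fix a realizable degree sequence with all degrees in $[14,n^{1/30}]$. A uniformly random graph with these degrees is tame with probability $1-o(1)$, uniformly over such sequences.*

The next lemma is the main step. Seen from any graph, moving a node into another node's role costs essentially what Lemma 1 charged, except for a short list of nodes.

**LEMMA 3.** *Let $G$ be tame and let $H$ be any graph. Suppose that no copy of $G$ is closer to $H$ than $G$ is, and put $f=\operatorname{dist}(H,G)$. There is a set $B$ of at most $\min(6f,18d_{\max})$ nodes such that, whenever $\pi\in\Pi$ and $\pi(x)=v\ne x$,*
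$$\operatorname{dist}(H,\pi G)\ \ge\ \begin{cases}d_x+2d_v-20&\text{if }v\notin B,\\ d_x-20&\text{if }v\in B.\end{cases}$$

The algorithm has three fixed parameters besides $\epsilon$: a reference graph $G$, a vector $q$ of desired probabilities, and a tolerance $\eta\in(0,1/2)$.

**DEFINITION 4.** ***Reference mechanism:*** *Let $\varphi(t)=1/(1+\eta e^{\epsilon t})$. On input $H$, compute*
$$w_v(H)=\max_{\pi\in\Pi}\ q_{\pi^{-1}(v)}\,\varphi\big(\operatorname{dist}(H,\pi G)\big),\qquad W(H)=\sum_vw_v(H),$$
*and recommend $v$ with probability*
$$p_v(H)=(1-\eta)\,w_v(H)+\frac{1-(1-\eta)W(H)}{m}.\tag{4}$$

Each copy of $G$ proposes its own relabeling of $q$, discounted by its distance from the input. Each node takes its largest proposal, and the unused probability is spread evenly.

**THEOREM 3.** *Let $G$ be tame, let $\epsilon>0$, and let $q$ be $\lambda$-feasible for*
$$\lambda=\tfrac1{36}\,\eta^4(1-e^{-\epsilon})^4e^{-20\epsilon}.$$
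*Then (4) is a probability distribution for every graph $H$, and the mechanism is $\epsilon$-differentially private. On each copy $\pi G$ it recommends $\pi(x)$ with probability at least $(1-2\eta)q_x$.*

The privacy guarantee covers all pairs of adjacent graphs, of any degree. However, the reference graph is fixed in advance and may not be chosen by inspecting the sensitive input. The mechanism shows that the lower bound cannot be improved; we do not propose it for deployment.

## 7. TIGHTNESS OF THE BOUNDS

We now compare the mechanism with the bounds of Section 4. Taking $\eta=1/4$ in Theorem 3 and using $K(\lambda)\ge\lambda K(1)$ gives the left inequality below. The right inequality is Corollary 1.

**THEOREM 4.** *For every tame graph $G$, every exchangeable $u$ and every $\epsilon>0$,*
$$\frac{(1-e^{-\epsilon})^4e^{-20\epsilon}}{18432}\,K(1)\ \le\ \mathrm{OPT}(G,u,\epsilon)\ \le\ K(1).$$

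By Lemma 2, this applies to almost every graph with prescribed degrees in $[14,n^{1/30}]$. For fixed $\epsilon$, the degrees and utilities of such a graph determine the optimal accuracy up to a constant factor. Letting $\eta$ tend to zero locates the threshold.

**THEOREM 5.** *Let $G$ be tame and $d$-regular, where $d=\alpha\log n\to\infty$ and $d=n^{o(1)}$. Fix $\gamma>0$. For every exchangeable $u$,*
$$\mathrm{OPT}(G,u,\epsilon)=1-o(1)\qquad\text{at}\qquad\epsilon=\frac1\alpha\Big(\frac13+\gamma\Big).$$
*More generally, if $b\in[0,1)$ is fixed and at least $n^b$ candidates have maximum utility, the same holds at $\epsilon=\frac1\alpha\big(\frac{1-b}3+\gamma\big)$.*

Thus, on these graphs, the optimal accuracy passes from $o(1)$ to $1-o(1)$ as $\epsilon\alpha$ crosses $1/3$, for every exchangeable utility function with $\beta=n^{o(1)}$.

Such utility functions exist. A tame graph has no nontrivial automorphism in $\Pi$ (Appendix C). Any utility vector on $G$ therefore extends to an exchangeable function, by relabeling it on the copies of $G$ and using zero elsewhere.

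**The dependence on $\beta$.** Give utility one to $\beta=\lceil n^b\rceil$ candidates and zero to the rest. Theorems 1 and 5 place the threshold at $\epsilon\alpha=(1-b)/3$, so the numerator $\log(n/\beta)$ is also correct. The bound (1) is stated in [12] for all $\beta=o(n/\log n)$. The proof there yields the numerator $\log(n/\beta)-\log\log n$, which equals $(1-o(1))\log n$ only when $\beta=n^{o(1)}$. This is why we state (1) and (3) in that range.

**Comparison with the exponential mechanism.** The inverse sensitivity mechanism [2] gives a node weight $e^{-\epsilon t/2}$, where $t$ edge changes are needed to make it best. Suppose that a $d$-regular graph has a single useful candidate. Every other candidate has $t\le4d$, so the accuracy is at most $1/(1+(m-1)e^{-2\epsilon d})$. That mechanism therefore needs $\epsilon\alpha\ge1/2-o(1)$ and does not reach the threshold.

## 8. EXTENSIONS AND FUTURE WORK

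Appendix A treats approximate privacy, monotone algorithms and worst-case accuracy. Several questions remain open.

Our lower bounds hold on every graph, but we prove tightness only for tame graphs. Real networks contain dense communities, in which exchanging two nodes is cheaper. A bound that accounts for shared neighbors could be stronger there.

For a particular utility function such as common neighbors, one can also require accuracy on graphs that are not copies of $G$. This is how [12, Theorems 2 and 3] obtain bounds in terms of the target's degree. It would be useful to know the optimal trade-off over natural families of graphs, and whether an efficient algorithm attains it.

## 9. REFERENCES

[1] N. Alon and M. Krivelevich. The concentration of the chromatic number of random graphs. *Combinatorica*, 17, 1997.

[2] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

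[3] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[4] L. Brick, P. Gao, and A. Southwell. The threshold of symmetry in random graphs with specified degree sequences. arXiv:2004.01794, 2020.

[5] A. De and S. Chakrabarti. Differentially private link prediction with protected connections. arXiv:1908.04849, 2019.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[7] A. Epasto, V. Mirrokni, B. Perozzi, A. Tsitsulin, and P. Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. arXiv:2207.06944, 2022.

[8] O. Goldreich and A. Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. *TheoretiCS*, 1, 2022.

[9] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

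[10] J. H. Kim, B. Sudakov, and V. H. Vu. On the asymmetry of random regular graphs and random graphs. *Random Structures & Algorithms*, 21, 2002.

[11] A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. arXiv:1702.08373, 2017.

[12] A. Machanavajjhala, A. Korolova, and A. Das Sarma. Personalized social recommendations – accurate or private? *PVLDB*, 4(7), 2011. arXiv:1105.4254.

[13] B. D. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria*, 19A, 1985.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[15] The hardness of private release via witness recovery. arXiv:2612.44335.

# APPENDIX

## A. EXTENSIONS TO THE MODEL

The proofs in this appendix use the notation and results of Appendices B–D.

**Approximate privacy.** An algorithm is $(\epsilon,\delta)$-differentially private if $\sum_{v\in S}p_v(H)\le e^\epsilon\sum_{v\in S}p_v(H')+\delta$ for all sets $S$ and all adjacent $H,H'$.

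**PROPOSITION 1.** *Fix $\alpha,c,\epsilon>0$, and let $d=(\alpha+o(1))\log n$ and $\delta=n^{-c}$.*

*(i) If $3\epsilon\alpha<\min(1,c)$, $d_{\max}\le d$ and $\beta=n^{o(1)}$, every $(\epsilon,\delta)$-differentially private algorithm has accuracy $o(1)$ on $G$.*

*(ii) If $3\epsilon\alpha>\min(1,c)$ and $G$ is tame and $d$-regular, some such algorithm has accuracy $1-o(1)$ on $G$.*

PROOF. (i) Let $H$ be as in the proof of Lemma 1. Applying privacy along at most $3d$ steps gives $\bar p_x(G)\le e^{3\epsilon d}(\bar p_y(H)+3d\delta)$. Averaging over $y$ gives $\bar p_x(G)\le e^{3\epsilon d}(1/m+3d\delta)=n^{-\Omega(1)}$. Now apply Claim 1 and (2).

(ii) Let $q$ be the point mass on a best candidate $x$. Put $\eta=1/\log n$ and $\tau=\varphi(3d-20)=n^{-3\epsilon\alpha+o(1)}$. Use (4) with the weights $\tilde w_v=\max(w_v-\tau,0)$ and their sum $\tilde W$.

Relabel $H$ so that $G$ is a nearest copy, at distance $f$. Then $w_x=\varphi(f)$. For $v\ne x$, Lemma 3 gives $w_v\le\tau$ outside $B$ and $w_v\le\varphi(d-20)$ inside $B$. Hence $\tilde w(H)$ has at most $18d+1$ nonzero entries, and
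$$|\tilde W-\varphi(f)|\le\tau+18d\,\varphi(d-20)=n^{-\Omega(1)}.$$
Uniformly in $H$, it follows that
$$1-(1-\eta)\tilde W=(1-\eta)(1-\varphi(f))+(1+o(1))\eta.\tag{5}$$
Since $\epsilon$ is fixed, for large $n$ both terms are positive and stable in the sense of Appendix D.

The function $\tilde w_v+\tau=\max(w_v,\tau)$ is stable, so $\tilde w_v(H)\le e^\epsilon\tilde w_v(H')+e^\epsilon\tau$ for adjacent graphs. The additive term is needed only where $\tilde w_v(H)>0$. The total additive error is therefore at most $(18d+1)e^\epsilon\tau$, which is below $\delta$ for large $n$ if $3\epsilon\alpha>c$.

If instead $3\epsilon\alpha>1$, write
$$p_v=(1-\eta)\max(w_v,\tau)+\frac{1-(1-\eta)(\tilde W+m\tau)}m.$$
Now $m\tau=n^{-\Omega(1)}$, so the last numerator still has the form of the right side of (5). The algorithm is then $\epsilon$-differentially private.

In both cases it recommends $\pi(x)$ on $\pi G$ with probability at least $(1-\eta)(\varphi(0)-\tau)=1-o(1)$. □

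**Monotone algorithms.** The algorithms of [12] read only the utility vector and give higher probability to nodes of higher utility. These restrictions do not improve the constant in (3).

To see this, let $3\epsilon\alpha>1$ and take $\tilde w(H)$ above as the utility function. It is exchangeable, and it is concentrated on every graph with $\beta=18d+1$. The algorithm (4) is $\epsilon$-differentially private, reads only this vector and is monotone in it. On $G$ the best candidate is $x$, so the accuracy on $G$ is $1-o(1)$.

**Worst-case accuracy.** Requiring accuracy on every graph with nonzero utility does not improve the constant either, if the algorithm may read the graph. Take the utility function that is the indicator of $\pi(x)$ on each copy $\pi G$ and zero on all other graphs, and apply Theorem 5.

Imposing both requirements together changes the problem, because the degree then drops out.

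**PROPOSITION 2.** *Let $u$ be exchangeable. Suppose that it is concentrated with parameter $\beta<c_0m$ on every graph of maximum degree at most $d$, and is nonzero on one of them. If an $\epsilon$-differentially private algorithm reads only the utility vector and has accuracy at least $a>0$ on all these graphs with nonzero utility, then $\epsilon\ge\log(ac_0m/\beta)$.*

PROOF. All utilities on the empty graph are equal, so (2) forces them to vanish. Among the graphs in question with nonzero utility, let $G$ have the fewest edges. Delete one edge to obtain $G'$. The utility vector is zero on every copy of $G'$, so the algorithm has the same output distribution on all of them. Hence $\bar p_v(G')=1/m$ and $\bar p_v(G)\le e^\epsilon/m$. Claim 1 and (2) give $a\le e^\epsilon\beta/(c_0m)$. □

## B. PROOFS FOR THE LOWER BOUNDS

**CLAIM 1.** *The algorithm $\bar p$ inherits the privacy guarantee of $p$, and $\bar p_{\sigma(v)}(\sigma H)=\bar p_v(H)$ for all $\sigma\in\Pi$. The accuracy of $p$ on $G$ is at most $\sum_vu_v\bar p_v(G)/u_{\max}$.*

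PROOF. Relabeling preserves adjacency of graphs, and averaging preserves the privacy inequalities. The identity holds because $\pi\sigma$ ranges over $\Pi$ as $\pi$ does. By exchangeability, $\sum_vu_v\bar p_v(G)$ is the average over $\pi$ of the expected utility of $p$ on $\pi G$. This average is at least the minimum. □

**Proof of Lemma 1**

PROOF. Let $H$ be $G$ with all edges at $x$ removed. For a candidate $y\ne x$, let $\sigma$ exchange $x$ and $y$. The graphs $H$ and $\sigma G$ agree on all pairs that avoid $\{x,y\}$. At most $d_y$ edges of $H$ meet $\{x,y\}$, and at most $d_x+d_y$ edges of $\sigma G$ do. So $\operatorname{dist}(H,\sigma G)\le d_x+2d_y$, and Claim 1 gives
$$\bar p_y(H)\ \ge\ e^{-\epsilon(d_x+2d_y)}\,\bar p_y(\sigma G)\ =\ e^{-\epsilon(d_x+2d_y)}\,\bar p_x(G).$$
The resulting inequality also holds for $y=x$, since $\operatorname{dist}(H,G)=d_x$. Summing over $y$ gives $\bar p_x(G)\sum_ye^{-2\epsilon d_y}\le e^{\epsilon d_x}$. The case $Z=1$ follows from $\bar p_x(G)\le1$. □

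Corollary 1 follows from Claim 1, because $\bar p(G)$ is $1$-feasible.

**Proof of Theorem 1**

PROOF. By convexity, $Z\ge me^{-2\epsilon\bar d}$. Lemma 1 then gives $\bar p_x(G)\le e^{\epsilon(d_{\max}+2\bar d)}/m$ for every $x$. Claim 1 and (2) give the accuracy bound. The other statements follow by taking logarithms and using $\bar d\le d_{\max}$ or $\bar d=o(d_{\max})$. □

**Proof of Theorem 2**

PROOF. We have $Z\ge ke^{-2\epsilon\ell}$. Candidates of utility at most $au_{\max}/2$ contribute at most $a/2$ to the sum in Claim 1. Every other candidate has $\bar p_x(G)\le e^{\epsilon(d^*+2\ell)}/k$. By (2),
$$\frac a2\le\frac{\beta}{c_0k}\,e^{\epsilon(d^*+2\ell)}.\qquad\square$$

## C. PROOFS FOR TAME GRAPHS

Throughout this appendix $D=d_{\max}$, and $N(v)$ is the set of neighbors of $v$.

**Proof of Lemma 2**

Let $G$ be the random graph and let $L\ge14n$ be the sum of all its degrees. We take $n$ to be sufficiently large.

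**CLAIM 2.** *For every set $F$ of node pairs, $\Pr[F\subseteq G]\le n^{-0.9|F|}$.*

PROOF. Let $F'$ be a set of at most $0.49L$ pairs with $\Pr[F'\subseteq G]>0$, and let $ab\notin F'$. Among the graphs with the given degrees that contain $F'$, let $\mathcal A$ consist of those that contain $ab$, and let $\mathcal A'$ consist of the rest.

In a graph of $\mathcal A$, choose an ordered pair $(y,z)$ such that $yz$ is an edge outside $F'$ and $y,z\notin N(a)\cup N(b)$. There are at least $L-2|F'|-4D^2\ge0.01L$ choices. The nodes $a,b,y,z$ are distinct, and replacing $ab,yz$ by $ay,bz$ gives a graph of $\mathcal A'$.

Each graph of $\mathcal A'$ arises in at most $D^2$ ways, since in it $y$ is a neighbor of $a$ and $z$ is a neighbor of $b$. Thus $0.01L|\mathcal A|\le D^2|\mathcal A'|$, and
$$\Pr[ab\in G\mid F'\subseteq G]\le100D^2/L\le8n^{-14/15}.$$

We may assume that $\Pr[F\subseteq G]>0$, so that $|F|\le L/2$. Apply the last bound successively to $\lceil0.98|F|\rceil$ pairs of $F$. Each step conditions on fewer than $0.49L$ pairs. Hence $\Pr[F\subseteq G]\le(8n^{-14/15})^{0.98|F|}\le n^{-0.9|F|}$. □

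PROOF OF THE LEMMA. The degree conditions in Definition 3 hold for large $n$.

*(T1).* A violation is a copy of $K_{2,3}$. The expected number of these is at most $n^5n^{-5.4}=o(1)$.

*(T2).* For $s\le\sqrt n$, the probability that some $s$ nodes span at least $2s$ edges is at most
$$\binom ns\binom{\binom s2}{2s}n^{-1.8s}\le\Big(\frac{en}s\Big)^s\Big(\frac{es}4\Big)^{2s}n^{-1.8s}\le(2n^{-0.3})^s.$$
The sum over $s\ge1$ is $o(1)$.

*(T3).* Suppose that $\pi$ moves exactly $k>\sqrt n$ nodes and $\operatorname{dist}(G,\pi G)\le6D$. At least $7k$ edges meet the moved nodes. At most $k/2$ of these are mapped to themselves, because $\pi$ must exchange the ends of such an edge. At most $3D\le k/2$ are mapped to non-edges, because $|\pi G\setminus G|=\operatorname{dist}(G,\pi G)/2$. This leaves at least $6k$ edges $h$ with $\pi(h)\in G$ and $\pi(h)\ne h$.

Select among these greedily, discarding $\pi(h)$ and $\pi^{-1}(h)$ whenever $h$ is selected. We obtain $2k$ edges which, together with their images, form $4k$ distinct edges of $G$.

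There are at most $n^k$ choices of $\pi$, and at most $\binom{kn}{2k}\le(en/2)^{2k}$ choices of the selected pairs. By Claim 2, a violation with this $k$ has probability at most
$$n^k(en/2)^{2k}n^{-3.6k}\le(2n^{-0.6})^k.$$
The sum over $k$ is $o(1)$. □

**Proof of Lemma 3**

Call a set $B\subseteq V$ *closed* if each node outside $B$ has at most two neighbors in $B$, in the graph $G$. The empty set is closed.

**CLAIM 3.** *Let $G$ be tame and let $B$ be closed. Let $M$ be the set of nodes moved by $\pi\in\Pi$, suppose that $|M|\le\sqrt n$, and put $T=M\setminus B$. The number of pairs in $G\,\triangle\,\pi G$ that meet $T$ is at least*
$$\sum_{t\in T}\big(d_t+d_{\pi^{-1}(t)}-16\big),$$
*and each term of this sum is at least $12$.*

PROOF. By (T2), at least $\sum_{t\in T}d_t-2|T|$ edges of $G$ meet $T$. By (T2) for $\pi^{-1}(T)$, at least $\sum_{t\in T}d_{\pi^{-1}(t)}-2|T|$ edges of $\pi G$ meet $T$. The edges that meet $T$ and lie in both graphs are of three kinds:

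- Edges inside $T$. There are at most $2|T|$, by (T2).
- Edges from $T$ to $B$. There are at most $2|T|$, since $B$ is closed.
- Edges $tz$ with $t\in T$ and $z\notin T\cup B$. Here $\pi$ fixes $z$, so $z$ is a common neighbor in $G$ of the distinct nodes $t$ and $\pi^{-1}(t)$. There are at most $2|T|$, by (T1).

Adding the first two counts and subtracting twice $6|T|$ gives the bound. Each term is at least $14+14-16$. □

Taking $B=\emptyset$ gives, for $|M|\le\sqrt n$,

$$\operatorname{dist}(G,\pi G)\ge\sum_{t\in M}(2d_t-16).\tag{6}$$

Together with (T3), this shows that a tame graph has no nontrivial automorphism in $\Pi$.

PROOF OF THE LEMMA. Both bounds are immediate for any $\pi$ with $\operatorname{dist}(H,\pi G)\ge3D$. In particular, if $f\ge3D$ we may take $B=\emptyset$. So assume that $f<3D$.

*Construction of $B$.* Let $F=G\,\triangle\,H$. Start from the set $B_0$ of endpoints of pairs in $F$, which has at most $2f$ nodes. As long as some outside node has three or more neighbors in the current set, add it. After $2|B_0|+1$ additions, the set would have $3|B_0|+1\le18D+1\le\sqrt n$ nodes and span at least $6|B_0|+3$ edges, contrary to (T2). The process therefore ends in a closed set $B$ with $|B|\le3|B_0|\le6f<18D$.

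Now let $\pi(x)=v\ne x$ and $\operatorname{dist}(H,\pi G)<3D$. Since $G$ is a nearest copy,
$$\operatorname{dist}(G,\pi G)\le f+\operatorname{dist}(H,\pi G)\le2\operatorname{dist}(H,\pi G)<6D.$$
By (T3), Claim 3 applies. As $x\in M$, inequality (6) gives $\operatorname{dist}(H,\pi G)\ge d_x-8$. This settles the case $v\in B$.

Suppose that $v\notin B$, so that $v\in T$. A pair of $G\,\triangle\,\pi G$ with an endpoint outside $B$ is not in $F$, and hence lies in $H\,\triangle\,\pi G$. It suffices to find $d_x+2d_v-20$ such pairs. Let $y=\pi(v)$, which is a moved node different from $v$.

*Case 1: $y\in T$.* The terms for $v$ and $y$ in Claim 3 already give
$$(d_v+d_x-16)+(d_y+d_v-16)\ge d_x+2d_v-18.$$

*Case 2: $y\in B$.* Claim 3 gives at least $d_x+d_v-16+12(|T|-1)$ pairs that meet $T$. Consider also the neighbors $z$ of $v$ in $G$ that lie outside $B\cup T$ and are not neighbors of $y$ in $G$. Since $B$ is closed and (T1) holds, there are at least $d_v-2-(|T|-1)-2$ of them.

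Each such $z$ is fixed by $\pi$, so $yz=\pi(v)\pi(z)$ lies in $\pi G\setminus G$. These pairs avoid $T$ and have the endpoint $z$ outside $B$. The two counts add up to at least $d_x+2d_v-20$. □

## D. PRIVACY AND ACCURACY OF THE REFERENCE MECHANISM

Call a nonnegative function $g$ of graphs *stable* if $g(H)\le e^\epsilon g(H')$ for all adjacent $H,H'$. Sums, maxima and nonnegative multiples of stable functions are stable. So is any function whose values all lie in an interval $[se^{-\epsilon},s]$.

For every $t$, both $\varphi(t)/\varphi(t+1)$ and $(1-\varphi(t+1))/(1-\varphi(t))$ lie in $[1,e^\epsilon]$. Each distance $\operatorname{dist}(H,\pi G)$ changes by at most one between adjacent graphs, and so does $f(H)=\min_\pi\operatorname{dist}(H,\pi G)$. Hence each $w_v$ is stable, and so is $1-\varphi(f)$.

Write $Q=\sum_xq_x\le1$ and $\theta=1-e^{-\epsilon}$, and note that $\theta\le\min(1,\epsilon)$.

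**CLAIM 4.** *Under the assumptions of Theorem 3, every graph $H$ satisfies*
$$0\le W(H)-Q\,\varphi(f(H))\le\eta\theta.$$

PROOF. By definition, $w_{\sigma(v)}(\sigma H)=w_v(H)$ for $\sigma\in\Pi$. So $W$ and $f$ are invariant under relabeling, and we may assume that $G$ is a copy nearest to $H$. The identity permutation gives $w_v\ge q_v\varphi(f)$, which proves the left inequality.

A permutation that fixes $v$ contributes at most $q_v\varphi(f)$ to the maximum defining $w_v$. Thus $w_v\le q_v\varphi(f)+s_v$, where $s_v$ is the largest contribution of a permutation that moves $v$.

Put $\mu=\lambda e^{20\epsilon}=(\eta^2\theta^2/6)^2$ and take $B$ from Lemma 3. We use $\varphi(t)\le e^{-\epsilon t}/\eta$. For $v\notin B$,
$$s_v\le\max_x\ \frac{\lambda e^{\epsilon d_x}}{Z}\cdot\frac{e^{-\epsilon(d_x+2d_v-20)}}{\eta}=\frac{\mu}{\eta}\cdot\frac{e^{-2\epsilon d_v}}Z.$$
These terms sum to at most $\mu/\eta\le\sqrt\mu/(\eta\theta)$.

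For $v\in B$, the other bound of Lemma 3 and $Z\ge1$ give $s_v\le\mu/\eta$. Also $s_v\le e^{-\epsilon f}/\eta$, because $q_x\le1$ and every copy is at distance at least $f$. So $s_v$ is at most the geometric mean of these two bounds, and
$$\sum_{v\in B}s_v\le6fe^{-\epsilon f/2}\,\frac{\sqrt\mu}\eta\le\frac{12}{e\epsilon}\cdot\frac{\sqrt\mu}\eta\le\frac{5\sqrt\mu}{\eta\theta}.$$
Altogether, $\sum_vs_v\le6\sqrt\mu/(\eta\theta)=\eta\theta$. □

**Proof of Theorem 3**

PROOF. Let $\rho=W-Q\varphi(f)$. Then
$$1-(1-\eta)W=(1-\eta)\big[(1-Q)+Q(1-\varphi(f))\big]+\big[\eta-(1-\eta)\rho\big].$$
The first bracket is stable. By Claim 4 the second bracket lies in $[\eta e^{-\epsilon},\eta]$, so it is positive and stable. Every $p_v$ in (4) is therefore nonnegative and stable. The $p_v$ sum to one, so they define an $\epsilon$-differentially private algorithm. Finally,
$$p_{\pi(x)}(\pi G)\ge(1-\eta)\,q_x\,\varphi(0)=\frac{1-\eta}{1+\eta}\,q_x\ge(1-2\eta)q_x.\qquad\square$$

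**Proof of Theorem 5**

PROOF. The first statement is the case $b=0$ of the second. Take $\eta=1/\log n$. Since $d\to\infty$, we have $\epsilon=o(\log n)$. Since $d=n^{o(1)}$, we have $1-e^{-\epsilon}\ge n^{-o(1)}$. Hence $\lambda=n^{-o(1)}$.

In a $d$-regular graph $Z=\max(1,me^{-2\epsilon d})$. For large $n$ it follows that
$$\frac{\lambda e^{\epsilon d}}Z=\lambda\min\Big(e^{\epsilon d},\frac{e^{3\epsilon d}}m\Big)\ge\lambda\min\big(n^\gamma,\,n^{3\gamma-b}\big)\ge n^{-b}.$$
The uniform distribution on the candidates of maximum utility is thus $\lambda$-feasible. By Theorem 3 and exchangeability, the reference mechanism has accuracy at least $1-2/\log n$ on $G$. □
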